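\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}

\title{The Price of Community Preservation in $k$-Center Clustering\\ When Pairwise Fairness Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized clustering can protect people who live close together from being sent to different districts or schools. Brubach et al.\ (2020) formalized this protection for pairs of points (pairwise fairness) and for sets of small diameter (community preservation). They obtained both for $k$-center by enlarging the radius by a factor of $O(\log k)$. We show that their bound for communities cannot be improved even on instances where pairwise fairness costs nothing. We construct instances that have a pairwise fair solution of exactly optimal radius, yet need a factor of $\Omega(\log k)$ to preserve communities of three points. The threshold is sharp. By counting pairs, an $r$-point community inherits the pairwise bound on the probability of being split with a loss of $r/2$, and any smaller loss costs $\Omega_r(\log k)$ in the radius. We also find the optimal dependence on the number of pieces into which a community may be broken. Finally, when fairness is required at all scales, we show that the largest ratio between the two prices is $\Theta(\min\{r,\sqrt{\log k}\})$. The instances come from matrix groups and flags over finite fields, and the proofs are elementary.
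\end{abstract}

\section{Introduction}

When the points in a clustering problem are people, it matters who ends up together. Neighbors who share a voting district can act as a bloc, and children who share a school can share a ride. A fixed clustering has to put its boundaries somewhere, and the people next to them bear the whole cost. A random clustering can spread this cost out.

\citet{B20} proposed two guarantees of this kind for the $k$-center problem. \emph{Pairwise fairness} bounds the probability of separating two points in terms of their distance. \emph{Community preservation} bounds the probability of breaking up a set of points in terms of its diameter. Their algorithm provides both, with a radius that is $O(\log k)$ times the optimal unfair radius.

They introduce the second guarantee as a consequence of the first, although their proof of it returns to the details of their algorithm. This suggests a way to improve their result. The factor $\log k$ cannot be removed in the worst case, because on expanders the pairs alone force it \citep{Bar96}. But one might hope that it is needed \emph{only} when the pairs force it. If an instance has a pairwise fair solution of small radius, can we preserve its communities too, perhaps after weakening the guarantee and enlarging the radius by constant factors?

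We show that the answer is no, by the largest possible margin. There are instances on which pairwise fairness does not increase the optimal radius at all, while community preservation increases it by the full factor of order $\log k$. This remains true after the community guarantee is weakened by any constant factor.

\subsection{Definitions and Preliminaries}

\paragraph{$k$-center clustering.}
An instance is a finite metric space $(U,d)$ and an integer $k$ with $2\le k<|U|$. A \emph{clustering} is a partition of $U$ into at most $k$ clusters, each with one of its points designated as center. Its \emph{radius} is the largest distance from a point to its center, and $R$ denotes the smallest possible radius. Our lower bounds use only the fact that a cluster's diameter is at most twice the radius, so they also hold if a center may lie outside its cluster. We write $B(x,s)$ for the closed ball of radius $s$ around $x$.

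\paragraph{Lotteries and communities.}
A \emph{lottery} is a probability distribution over clusterings. Its radius is the largest radius in its support. A \emph{community} is any nonempty set $S\subseteq U$. We write $D$ for its diameter and $N(S)$ for the number of clusters that meet it. The community is \emph{split} if $N(S)\ge2$.

\paragraph{The two guarantees.}
Let $\psi>0$. A lottery is \emph{$\psi$-pairwise fair} if it separates every pair $u,v$ with probability at most $d(u,v)/(\psi R)$. For $2\le r\le\infty$, it is \emph{$(\psi,r)$-community preserving} if
\[
\Pr[N(S)>t]\le\Big(\frac{D}{\psi R}\Big)^{t}
\]
for every community $S$ of at most $r$ points and every integer $t\ge1$. The case $r=2$ is pairwise fairness, and $r=\infty$ is the community guarantee of \citet{B20}.

\paragraph{Price of fairness.}
Let $\rho_r(\psi)R$ be the smallest radius of a $(\psi,r)$-community preserving lottery. One always exists, since a single cluster is allowed. We say that pairwise fairness is \emph{free} if $\rho_2(1)=1$. To measure the price at all scales together, we use
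\[
\Pi_r=\sup_{\psi\ge1}\frac{\rho_r(\psi)}{\psi}.
\]
Both quantities are at least $1$ and are nondecreasing in $r$. On every instance $\rho_\infty(\psi)=O(1+\psi\log k)$. This is the result of \citet{B20}, with a radius bound that holds always rather than with high probability; see Lemma~\ref{lem:balls}.

\paragraph{The counting bound.}
Splitting a set of $s$ points separates at least $s-1$ of its $\binom s2$ pairs. Hence every $1$-pairwise fair lottery satisfies
\begin{equation}\label{eq:count}
\Pr[S\text{ is split}]\le\frac r2\cdot\frac DR\qquad\text{whenever }|S|\le r.
\end{equation}

\subsection{Related Work}

\citet{B21} generalized pairwise fairness to arbitrary stochastic pairwise constraints. They approximate the best fair radius within a constant factor while violating the constraints by a factor of two. Their work thus adapts to instances on which pairs are cheap to protect. Our lower bounds apply to such instances and do not depend on running time.

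In metric embeddings, pairwise fair lotteries correspond to \emph{separating} decompositions, and community preservation with $t=1$ corresponds to \emph{padded} decompositions. For $n$-point metrics the worst-case parameter of both is $\Theta(\log n)$ \citep{Bar96}. \citet{KR11} study how to approximate the parameters of a given metric. For the number of pieces, \citet{Fil20} shows that in some $n$-point metrics every partition of diameter $\Delta$ has a ball of radius $\Delta/\sigma$ that meets $n^{\Omega(1/\sigma)}$ parts. These lower bounds use expanders, where pairs are already expensive.

Padded decompositions yield separating ones \citep{LN03}. The counterexample to the converse that appears in the literature is $d$-dimensional Euclidean space, where the two parameters are $\Theta(d)$ and $\Theta(\sqrt d)$; see \citet{CCGGP98} and the recent discussions by \citet{KP25} and \citet{CF25}. This is the closest earlier separation that we know. Its discretization has exponentially many points in $d$, so it gives a gap of order at most $\sqrt{\log k}$, and the communities that witness the gap are entire balls. We obtain a gap of order $\log k$ at one scale. Over all scales we obtain the optimal gap for every community size.

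Our first construction is a relative of the coset complexes of \citet{KO18}, although we use none of their spectral theory. Our second is the chamber graph of a spherical building \citep{AB08}. Its analysis uses weighted upward steps on permutations, a device that appears in a more refined form in the work of \citet{GG20} on the weak order. We prove every property that we need.

\subsection{Our Contributions}

Our main result says that the counting bound \eqref{eq:count}, including its constant, is all that pairwise fairness can offer against splitting until the radius grows by a logarithmic factor.

\begin{theorem}\label{thm:main}
Let $r\ge3$ be an integer, let $0<\eta\le1/2$, and suppose that
\[
\gamma=\frac{\log k}{12\,r^2\log(1/\eta)}\ge1 .
\]
There is a $k$-center instance with at most $2k$ points on which pairwise fairness is free, together with a random community $S$ of $r$ points and diameter at most $2R/r$, such that every clustering of radius at most $\gamma R$ splits $S$ with probability at least $1-\eta$.
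\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix an integer $r\ge3$ and $\psi>0$, and consider the instances on which pairwise fairness is free. If $\psi\le2/r$, each of them has a lottery of radius $R$ that splits every community of at most $r$ points with probability at most $D/(\psi R)$. If $\psi>2/r$, the worst-case radius needed for this, or for $(\psi,r)$-community preservation, is $\Theta(R\log k)$.
\end{corollary}

In particular, there are instances with $\rho_2(1)=1$ and $\rho_3(1)=\Theta(\log k)$. The lower bound also holds for algorithms whose radius is bounded only with high probability.

Next we allow a community to be broken into as many as $t$ pieces. For fixed $\varepsilon$, the following bounds match in both $k$ and $t$.

\begin{theorem}\label{thm:pieces}
Let $t\ge1$ be an integer, let $0<\varepsilon\le1$, and suppose that
\[
\gamma=\frac{\varepsilon^2\log k}{200\log(t+1)}\ge1 .
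\]
There is a $k$-center instance on which pairwise fairness is free, together with a random community $S$ of diameter at most $\varepsilon R$, such that every clustering of radius at most $\gamma R$ has $\Pr[N(S)>t]\ge1/2$. Conversely, every instance has a lottery of radius $O(R+\varepsilon R\log k/\log(t+1))$ with $\Pr[N(S)>t]<1/2$ for all communities of diameter at most $\varepsilon R$.
\end{theorem}

So far we have assumed that pairs are cheap at one scale. If they are cheap at every scale, the gap shrinks, and we determine it up to absolute constants.

\begin{theorem}\label{thm:scales}
For all $k\ge2$ and $2\le r\le\infty$, the supremum of $\Pi_r/\Pi_2$ over all $k$-center instances is
\[
\Theta\big(\min\{r,\sqrt{\log k}\}\big).
\]
Moreover, there are instances with $\Pi_2=O(\sqrt{\log k})$ and $\Pi_r=\Omega(\log k)$ for some $r=O(\sqrt{\log k})$.
\end{theorem}

Our contribution is the lower bounds, which are proved in Sections~\ref{sec:group} and~\ref{sec:flags}. Section~\ref{sec:upper} contains short upper bounds, included to show that the examples are extremal.

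\section{The Hard Instance}\label{sec:group}

In our metric, every point has $m$ addresses, and a unit step in direction $i$ changes only the $i$th address. Grouping points by a randomly chosen address is therefore pairwise fair. On the other hand, inside any set of bounded diameter we can select one direction at each point so that no two steps in the selected directions arrive at the same place. Most of these steps must then leave the set. A community that contains one step in every direction contains the selected one.

We first record how to turn a metric into a $k$-center instance with a prescribed optimal radius.

\begin{lemma}\label{lem:pad}
Let $X$ be a metric space with fewer than $k$ points, and let $R_0>0$. There is a $k$-center instance $U\supseteq X$ with at most $2k$ points and $R=R_0$ that has the following property. If a random partition of $X$ into parts of diameter at most $\Delta$ separates each pair $u,v$ with probability at most $d(u,v)/\delta$, then $U$ has a $(\delta/R)$-pairwise fair lottery of radius at most $\max\{\Delta,\delta,R\}$.
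\end{lemma}

\begin{proof}
Add a set $Y$ of $k+1$ points at mutual distance $R_0$, each at distance $M=\max\{R_0,\diam X\}$ from all of $X$. In any clustering some point of $Y$ is not a center, so $R\ge R_0$. Taking $Y$ as one cluster and the points of $X$ as singletons gives equality. If $\delta\le M$, add the cluster $Y$ to the random partition. If $\delta>M$, use the single cluster $U$, whose radius is at most $M$.
\end{proof}

\paragraph{The points.}
Fix integers $m\ge2$ and $\ell\ge2$ and a prime power $q$. Let $G$ be the set of arrays $g=(g_{uv})$ over $\F_q$, indexed by the integer pairs with $0\le v-u\le\ell$, such that
\[
g_{uu}=1\qquad\text{and}\qquad g_{u+m,v+m}=g_{uv}.
\]
Multiply them by the rule $(gh)_{uv}=\sum_{z=u}^v g_{uz}h_{zv}$. These are the periodic upper unitriangular matrices, with all entries beyond the $\ell$th superdiagonal discarded. They form a group of order $q^{m\ell}$.

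\paragraph{The addresses.}
A position $(u,v)$ \emph{crosses} a residue $i\in\Z_m$ if $u\le j<v$ for some $j\equiv i\pmod m$. Let $K_i$ consist of the arrays that vanish at all positions crossing $i$. If $(u,v)$ crosses $i$ and $u\le z\le v$, then $(u,z)$ or $(z,v)$ crosses $i$. So $K_i$ is closed under multiplication and is a subgroup. The $i$th address of $g$ is the coset $gK_i$. Put
\[
\|h\|=|\{i\in\Z_m:h\notin K_i\}|.
\]
Then $g$ and $g'$ differ in exactly $\|g^{-1}g'\|$ addresses. We have $\|h^{-1}\|=\|h\|$ and $\|hh'\|\le\|h\|+\|h'\|$, and $\|h\|=0$ only for the identity.

\paragraph{The distances.}
Whenever $1\le\|h\|\le m-1$, join each $g$ to $gh$ by an edge of length $\|h\|$. Let $d$ be the minimum of $\ell+m$ and the shortest-path distance. This is a metric whether or not the graph is connected.

For $i\in\Z_m$ and $a\in\F_q\setminus\{0\}$, let $e_i(a)\in G$ have the entry $a$ at every position $(j,j+1)$ with $j\equiv i$, and zeros at all other off-diagonal positions. Then $\|e_i(a)\|=1$, so $d(g,ge_i(a))=1$. These are the unit steps in direction $i$.

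\begin{lemma}\label{lem:fair}
Choose $i\in\Z_m$ uniformly and partition $G$ into the cosets $gK_i$. Every part has diameter at most $m-1$, and each pair $g,g'$ is separated with probability at most $d(g,g')/m$.
\end{lemma}

\begin{proof}
Distinct points of one coset satisfy $\|g^{-1}g'\|\le m-1$, so they are joined by an edge of at most that length. The separation probability is $\|g^{-1}g'\|/m$. Finally, $\|g^{-1}g'\|\le d(g,g')$, because $\|\cdot\|$ is subadditive and never exceeds $m$.
\end{proof}

The next lemma is the heart of the construction. It selects a direction by looking at the last nonzero entry of a single row.

\begin{lemma}\label{lem:inject}
For every $o\in G$ there is a function $i_o:B(o,\ell-1)\to\Z_m$ such that the map
\[
T_o(g,a)=g\,e_{i_o(g)}(a)
\]
is injective on $B(o,\ell-1)\times(\F_q\setminus\{0\})$.
\end{lemma}

\begin{proof}
Left multiplication is an isometry and commutes with the steps, so we may assume that $o$ is the identity.

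Define the \emph{width} of an array as the largest $v-u$ over its nonzero entries. The width of a product is at most the sum of the widths. A position $(u,v)$ crosses $\min\{v-u,m\}$ residues, so if $\|h\|\le m-1$, then $h$ has width at most $\|h\|$. It follows that every $g\in B(o,\ell-1)$ has width at most $\ell-1$.

For any $g\in G$, let $b(g)$ be the largest $v\in\{0,\dots,\ell\}$ with $g_{0v}\ne0$. For $g\in B(o,\ell-1)$, write $b=b(g)\le\ell-1$ and set $i_o(g)=b\bmod m$. Row $0$ of $g'=T_o(g,a)$ is given, for $1\le v\le\ell$, by
\[
g'_{0v}=\begin{cases}g_{0v}+a\,g_{0,v-1}&\text{if }v\equiv b+1\pmod m,\\ g_{0v}&\text{otherwise.}\end{cases}
\]
Since $m\ge2$, we have $g'_{0b}=g_{0b}$. Also $g'_{0,b+1}=a\,g_{0b}\ne0$, and $g'_{0v}=0$ for $v>b+1$. From $g'$ we can therefore recover first $b=b(g')-1$, then $a=g'_{0,b+1}/g'_{0b}$, and then $g=g'e_{b\bmod m}(a)^{-1}$.
\end{proof}

We draw two consequences, one for communities of $m$ points and one for balls. The second uses a double count of the kind that \citet{Fil20} applies to expanders.

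\begin{lemma}\label{lem:split}
Fix a partition of $G$ into parts of diameter at most $\ell-2$. Choose $g\in G$ and $a_i\in\F_q\setminus\{0\}$, for $i\in\Z_m$, independently and uniformly.
\begin{enumerate}
\item[(a)] The set $S=\{ge_i(a_i):i\in\Z_m\}$ has $m$ points and diameter at most $2$. It lies in a single part with probability at most $1/(q-1)$.
\item[(b)] For every $t\ge1$, the ball $B(g,2)$ meets at most $t$ parts with probability at most $t/(q-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a point $o(C)$ in each part $C$, and write $i_C$ and $T_C$ for the corresponding maps of Lemma~\ref{lem:inject}.

(a) The $m$ points are distinct and are at distance $1$ from $g$. If $S\subseteq C$, then $g\in B(o(C),\ell-1)$ and $T_C(g,a_{i_C(g)})\in C$. By injectivity, at most $|C|$ pairs $(g,a)$ are mapped into $C$. Given $g$, the value $a_{i_C(g)}$ is uniform. Hence
\[
\Pr[S\subseteq C]\le\frac{|C|}{(q-1)|G|},
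\]
and summing over the parts proves the claim.

(b) Let $L$ be the set of points $g$ for which $B(g,2)$ meets at most $t$ parts. Let $I_C$ be the image of $(L\cap C)\times(\F_q\setminus\{0\})$ under $T_C$, so that $\sum_C|I_C|=(q-1)|L|$. Suppose that a point $x$ belongs to one of these images. Then $d(x,g)=1$ for some $g\in L$. Every part $C$ with $x\in I_C$ meets $B(x,1)\subseteq B(g,2)$, so there are at most $t$ such parts. Therefore $(q-1)|L|\le t|G|$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main} and of the lower bound in Theorem~\ref{thm:pieces}]
For Theorem~\ref{thm:main}, take $m=r$ and let $q$ be the least power of two with $q\ge1+1/\eta$. Then $q\le3/\eta\le\eta^{-3}$. For Theorem~\ref{thm:pieces}, take $m=\lceil4/\varepsilon\rceil\le5/\varepsilon$ and let $q$ be the least power of two with $q\ge2t+1$. Then $q\le4t\le(t+1)^2$. In both cases
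\[
\xi:=\frac{\log k}{m\log q}\ge4m\gamma .
\]
Set $\ell=\lceil\xi\rceil-1$. Then $|G|=q^{m\ell}<k$ and $\ell-2\ge4m\gamma-3\ge2m\gamma$.

Apply Lemma~\ref{lem:pad} to $G$ with $R_0=m$. By Lemma~\ref{lem:fair}, the resulting instance has a $1$-pairwise fair lottery of radius $m=R$. A clustering of radius at most $\gamma R$ induces a partition of $G$ into parts of diameter at most $2m\gamma\le\ell-2$. Lemma~\ref{lem:split}(a) now gives Theorem~\ref{thm:main}, since $2=2R/r$ and $1/(q-1)\le\eta$. Lemma~\ref{lem:split}(b) gives the lower bound in Theorem~\ref{thm:pieces}, since a ball of radius $2$ in $G$ has diameter at most $4\le\varepsilon R$ and $t/(q-1)\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The case $\psi\le2/r$ is \eqref{eq:count}. If $\psi>2/r$, fix $\eta\in(0,1/2]$ with $(1-\eta)^2>2/(r\psi)$, and for large $k$ take the instance of Theorem~\ref{thm:main}. Suppose that a random clustering has radius at most $\gamma R$ with probability at least $1-\eta$. By averaging, some fixed community of $r$ points and diameter $D\le2R/r$ is split with probability at least $(1-\eta)^2>D/(\psi R)$. The matching upper bound is Lemma~\ref{lem:balls} below.
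\end{proof}

The extra points of Lemma~\ref{lem:pad} only serve to fix $R$ exactly and to accommodate every $k$. Indeed, suppose that $\ell\ge m$ and take $G$ alone, with $k=|G|/|K_0|$. Here $|K_0|=q^{m(m-1)/2}$, and by the width bound a ball of radius $s<m$ has at most $q^{ms}$ points. So the optimal radius already lies between $(m-1)/2$ and $m-1$.

\section{Fairness at every scale}\label{sec:flags}

We now prove the lower bound in Theorem~\ref{thm:scales}. This requires a metric whose pairs are cheap to protect at all scales, and whose number of points is only exponential in its diameter.

Fix $m\ge2$ and a prime power $q$. A \emph{flag} is a chain of subspaces $0=V_0\subset V_1\subset\dots\subset V_m=\F_q^m$ with $\dim V_i=i$. Let $X$ be the set of flags. Each flag comes from an ordered basis, so $|X|<q^{m^2}$. For $1\le i<m$, two flags are \emph{$i$-neighbors} if they differ in $V_i$ and nowhere else. Each flag has $q$ such neighbors for each $i$. Let $d$ be the shortest-path metric of the resulting graph, with edges of unit length.

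We need the standard description of this metric by permutations. Fix a base flag $o=(E_0,\dots,E_m)$, and define the \emph{degree} of a nonzero vector as the least $j$ for which it lies in $E_j$. By Gaussian elimination, the nonzero vectors of an $i$-dimensional subspace have exactly $i$ different degrees. For a flag $x=(V_0,\dots,V_m)$, let $w_i$ be the one degree that occurs in $V_i$ but not in $V_{i-1}$. Then $w(x)=(w_1,\dots,w_m)$ is a permutation of $\{1,\dots,m\}$, and it is the identity exactly when $x=o$. We call $i$ an \emph{ascent} if $w_i<w_{i+1}$ and a \emph{descent} otherwise. We write $\inv(w)$ for the number of inversions.

\begin{lemma}\label{lem:bruhat}
Consider the $q+1$ flags that share given subspaces $V_j$ for all $j\ne i$. Exactly one has an ascent at $i$, and the permutation of each of the others is obtained from its permutation by swapping positions $i$ and $i+1$. Consequently $d(o,x)=\inv(w(x))$ for every flag $x$.
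\end{lemma}

\begin{proof}
Let $a<b$ be the degrees that occur in $V_{i+1}$ but not in $V_{i-1}$, and choose $v_a,v_b\in V_{i+1}$ of these degrees. They form a basis of $V_{i+1}$ modulo $V_{i-1}$. One choice of $V_i$ is $V_{i-1}+\langle v_a\rangle$, which gives $(w_i,w_{i+1})=(a,b)$. The other choices are $V_{i-1}+\langle v_b+cv_a\rangle$ with $c\in\F_q$, which give $(b,a)$. Thus a step changes the number of inversions by at most one, and at any descent there is a step that lowers it.
\end{proof}

\begin{lemma}\label{lem:flagfair}
For every integer $j\ge1$, there is a random partition of $X$ into parts of diameter at most $m(j-1)/2$ that separates each pair $x,y$ with probability at most $d(x,y)/j$.
\end{lemma}

\begin{proof}
Choose $s\in\Z_j$ uniformly, and put two flags together if they have the same $V_i$ for all $i\equiv s\pmod j$. Neighbors are separated with probability $1/j$, and a union bound along a shortest path handles other pairs. If $o$ and $x$ lie in the same part, then $w(x)$ maps $\{1,\dots,i\}$ onto itself for each such $i$. Its inversions therefore lie within disjoint blocks of at most $j$ positions, and there are at most $m(j-1)/2$ of them.
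\end{proof}

In place of the single direction selected in Lemma~\ref{lem:inject}, we now use a distribution over directions.

\begin{lemma}\label{lem:flagsplit}
Fix a partition of $X$ into parts of diameter at most $m(m-1)/4$. Choose a uniform flag $x$, and for each $i$ choose a uniform $i$-neighbor $y_i$ of $x$. The community $S=\{x,y_1,\dots,y_{m-1}\}$ lies in a single part with probability at most $13/q$.
\end{lemma}

\begin{proof}
Fix a part $C$ and take the base flag $o$ in $C$. For a permutation $w$, put
\[
\up(w)=\sum_{i<m}(w_{i+1}-w_i)_+,\qquad \down(w)=\sum_{i<m}(w_i-w_{i+1})_+,
\]
where $z_+=\max\{z,0\}$. By telescoping, $\down(w)\le\up(w)+m$.

Let $x\in C$ and $w=w(x)$. By Lemma~\ref{lem:bruhat}, at least $m(m-1)/4$ pairs $i<j$ are not inverted. Each of them satisfies $1\le w_j-w_i\le\up(w)$, and at most $(m-1)\up(w)$ pairs of values have a difference in this range. Hence $\up(w)\ge m/4$. Define a probability distribution on the ascents of $w$ by
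\[
p_i(x)=\frac{(w_{i+1}-w_i)_+}{\up(w)}.
\]

We claim that every flag $y$ satisfies
\begin{equation}\label{eq:inflow}
\sum_{i<m}\ \sum_{\substack{x\in C\\ x\text{ an $i$-neighbor of }y}}p_i(x)\le13 .
\end{equation}
Write $w'=w(y)$. By Lemma~\ref{lem:bruhat}, only descents $i$ of $w'$ contribute, and each contributes through at most one flag $x$. The permutation $w=w(x)$ is $w'$ with positions $i$ and $i+1$ swapped. In passing from $\up(w)$ to $\up(w')$, term $i$ becomes zero and at most two other terms change, each by less than $m$. Thus
\[
\down(w')\le\up(w')+m\le\up(w)+3m\le13\up(w).
\]
So $p_i(x)\le13(w'_i-w'_{i+1})/\down(w')$, and summing over the descents proves \eqref{eq:inflow}.

Let $f_i(x)$ be the number of $i$-neighbors of $x$ in $C$. Given $x\in C$, the probability that $S\subseteq C$ is at most $\min_if_i(x)/q\le\sum_ip_i(x)f_i(x)/q$. Summing \eqref{eq:inflow} over $y\in C$ gives $\sum_{x\in C}\sum_ip_i(x)f_i(x)\le13|C|$. Hence $\Pr[S\subseteq C]\le13|C|/(q|X|)$, and the lemma follows by summing over the parts.
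\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scales}]
Take $q=29$ and $m=\min\{r,\lfloor\sqrt{\log_{29}k}\rfloor\}$. If $m<2$, then $k$ is bounded and the trivial bound $\Pi_r/\Pi_2\ge1$ suffices. Otherwise $|X|<k$, and we apply Lemma~\ref{lem:pad} with $R_0=1$.

For $\psi\ge1$, Lemma~\ref{lem:flagfair} with $j=\lceil\psi\rceil$ gives $\rho_2(\psi)\le m\psi/2$. So $\Pi_2\le m/2$.

The community in Lemma~\ref{lem:flagsplit} has $m\le r$ points and diameter at most $2$. A $(4,r)$-community preserving lottery splits it with probability at most $1/2$. But every clustering of radius at most $m(m-1)/8$ splits it with probability at least $16/29$. Therefore $\rho_r(4)>m(m-1)/8$, and
\[
\Pi_r\ge\frac{m(m-1)}{32},\qquad \frac{\Pi_r}{\Pi_2}\ge\frac{m-1}{16}.
\]
Taking $r=\lfloor\sqrt{\log_{29}k}\rfloor$ for large $k$ gives the last sentence of the theorem.
\end{proof}

For $q=29$ the flag graph has $n=2^{\Theta(m^2)}$ vertices. In the language of metric decompositions, it is an $n$-point metric with separation parameter $O(\sqrt{\log n})$ whose padding parameter has the largest possible order, $\log n$.

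\section{Matching upper bounds}\label{sec:upper}

All of our upper bounds sample sets repeatedly until every point is covered, as in \citet{CCGGP98} and \citet{KT02}. A set \emph{cuts} $S$ if it meets $S$ without containing it.

\begin{lemma}\label{lem:sample}
Let $A$ be a random, possibly empty, subset of $U$ of diameter at most $\Delta$ that contains each point with positive probability. Put $p(S)=\Pr[A\text{ cuts }S]/\Pr[A\text{ meets }S]$. There is a lottery of radius at most $2(\Delta+R)$ with $\Pr[N(S)>t]\le p(S)^t$ for all $S$ and $t$.
\end{lemma}

\begin{proof}
Draw independent copies $A_1,A_2,\dots$ and group the points by the first set that contains them. If $S$ meets more than $t$ groups, then each of the first $t$ sets that meet $S$ cuts it. This has probability $p(S)^t$. Now pick one point from each group, and merge the groups whose chosen points lie in the same cluster of a fixed optimal clustering. This leaves at most $k$ clusters and does not increase $N(S)$. Each cluster lies within distance $\Delta+R$ of an optimal center, so any of its members can serve as its center.
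\end{proof}

The next lemma is the guarantee of \citet{B20}, with the exponential radii truncated as in \citet{Bar96}.

\begin{lemma}\label{lem:balls}
For every $\lambda>0$ there is a lottery of radius at most $6R+8\ln(k+1)/\lambda$ with
\[
\Pr[N(S)>t]\le\big((1+1/k)(1-e^{-\lambda D})\big)^t
\]
for all $S$ and $t$. In particular, $\rho_\infty(\psi)\le6+16\psi\ln(k+1)$.
\end{lemma}

\begin{proof}
Let $\tau=R+2\ln(k+1)/\lambda$. Choose $c$ uniformly from an optimal set of $k$ centers, and let $Z$ be exponential with rate $\lambda$. Put $A=B(c,Z)$ if $Z\le\tau$, and $A=\emptyset$ otherwise. Write $s_c=d(c,S)$. Since $s_c\le R$ for some $c$,
\[
\Pr[A\text{ meets }S]=\frac1k\sum_{c:\,s_c\le\tau}\big(e^{-\lambda s_c}-e^{-\lambda\tau}\big)\ge ke^{-\lambda\tau}.
\]
Cutting $S$ requires $s_c\le\tau$ and $s_c\le Z<s_c+D$. Hence
\[
\Pr[A\text{ cuts }S]\le(1-e^{-\lambda D})\big(\Pr[A\text{ meets }S]+e^{-\lambda\tau}\big).
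\]
Apply Lemma~\ref{lem:sample} with $\Delta=2\tau$. For the last claim, take $\lambda=1/(2\psi R)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pieces}]
If $t\ge k$, use an optimal clustering. If $t<4$, use Lemma~\ref{lem:balls} with $\lambda=1/(5\varepsilon R)$. If $4\le t<k$, use $\lambda=\ln t/(2\varepsilon R)$. The probability is then at most $(1-t^{-1/2}+t^{-1})^t\le e^{-\sqrt t/2}<1/2$.
\end{proof}

Finally, we bound the price for communities in terms of the price for pairs. Part (b) stabilizes an assignment by a majority vote, a familiar device in differential privacy (see, e.g., \citealp{Bun23}). It uses pairwise fairness at two scales, and Theorem~\ref{thm:pieces} shows that one scale would not suffice.

\begin{lemma}\label{lem:reduce}
On every instance and for every $\psi>0$:
\begin{enumerate}
\item[(a)] $\rho_r(\psi)\le4\rho_2(r\psi)+2$ for every finite $r$;
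\item[(b)] $\rho_\infty(\psi)\le4a+4\rho_2(12a)+2$, where $a=\rho_2(4\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We list every clustering as exactly $k$ sets, adding empty ones if needed.

(a) Draw a clustering from an optimal $(r\psi)$-pairwise fair lottery, and let $A$ be a uniform choice among its $k$ sets. Then $A$ meets $S$ with probability at least $1/k$. Order $S$ cyclically. Every cluster that cuts $S$ contains a point of $S$ but not its successor. If $|S|\le r$, the expected number of such clusters is thus at most $D/(\psi R)$. So $p(S)\le D/(\psi R)$, and Lemma~\ref{lem:sample} applies.

(b) Let $\mu_x$ be the distribution of the center assigned to $x$ by an optimal $(4\psi)$-pairwise fair lottery. It is supported on $B(x,aR)$, and $|\mu_x(C)-\mu_y(C)|\le d(x,y)/(4\psi R)$ for every set $C$. Draw a clustering from an optimal $(12a)$-pairwise fair lottery, and independently draw $\theta$ uniformly from $[2/3,1]$. Choose one of the $k$ sets $C$ uniformly and put $A=\{x:\mu_x(C)\ge\theta\}$. Every point of $A$ is within $aR$ of $C$, so $\diam A\le2(a+\rho_2(12a))R$.

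If $C_x$ is the cluster containing $x$, then $\E[1-\mu_x(C_x)]\le1/12$. So $\Pr[\theta>\mu_x(C_x)]\le1/4$, and $\Pr[x\in A]\ge3/(4k)$.

Now let $S$ have diameter $D<\psi R$, since otherwise there is nothing to prove. Put $\sigma=D/(4\psi R)<1/4$. If $\mu_x(C)\ge2/3$ for some $x\in S$, then $\mu_y(C)>1/3$ for all $y\in S$. Hence in each clustering at most one cluster $C$ has $\max_{x\in S}\mu_x(C)\ge2/3$. For $A$ to cut $S$, this cluster must be chosen and $\theta$ must fall in an interval of length at most $\sigma$. This has probability at most $3\sigma/k$. Thus $p(S)\le4\sigma=D/(\psi R)$, and Lemma~\ref{lem:sample} applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:scales}]
Lemma~\ref{lem:reduce}(a) gives $\Pi_r\le5r\Pi_2$. For $\psi\ge1$, in part (b) we have $a\le4\psi\Pi_2$ and $\rho_2(12a)\le48\psi\Pi_2^2$, so $\Pi_\infty\le210\Pi_2^2$. By Lemma~\ref{lem:balls},
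\[
\frac{\Pi_r}{\Pi_2}\le\frac{\Pi_\infty}{\Pi_2}\le\sqrt{210\,\Pi_\infty}=O(\sqrt{\log k}).\qedhere
\]
\end{proof}

\section{Conclusion and future directions}

Pairwise fairness and community preservation have the same worst-case price, but on a single instance their prices can be as far apart as $1$ and $\Theta(\log k)$. A pairwise fair solution protects an $r$-point community from splitting up to the factor $r/2$. Beyond that point, the radius of \citet{B20} has the optimal dependence on $k$ even when pairs are free.

Our one-scale bounds are not tight as $\psi$ tends to zero. Over the instances on which pairwise fairness is free, the largest value of $\rho_\infty(\psi)$ for $\psi\le1$ lies between $\Omega(1+\psi^2\log k)$ and $O(1+\psi\log k)$, and we do not know which is correct. The square arises because a cluster in Lemma~\ref{lem:fair} has $q^{\Theta(m^2)}$ points, although Lemma~\ref{lem:inject} inspects only one row of each matrix. It would also be useful to know how large the one-scale gap can be for Euclidean data.

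\end{document}
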